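\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,bm}

\newcommand{\Img}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Stat}{\mathcal{S}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Assumption}{Assumption}

\begin{document}

\title{A compactness proof of the convergence of moment reconstruction in dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Das, Giannakis and Sz\'ekely reconstruct the finite-time statistics of an ergodic flow from the leading eigenvectors of a Hellinger kernel matrix. We give a short, self-contained proof that this reconstruction converges. Both of its discretizations, of the invariant measure and of the time window, amount to one weakly convergent family of measures on a fixed compact space. The Arzel\`a--Ascoli theorem and one quadratic inequality then replace the spectral approximation and perturbation theorems used before. The proof allows the two discretizations to be refined at unrelated rates, covers repeated eigenvalues, and identifies the limit for an arbitrary smoothing kernel. As in the original proof, the limit in the number of eigenvectors is taken in mean square. Three examples show that the printed statement needs the qualifications we attach to it. In particular, this last limit need not exist almost everywhere.
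\end{abstract}

\maketitle

\section{Introduction}

The values that an observable takes along a finite piece of trajectory define a probability measure, whose moments describe the recent behavior of the system. Diffusion maps \cite{CL} on such measures were used for feature extraction by Talmon and Coifman \cite{TC}. Das, Giannakis and Sz\'ekely \cite{DGS} developed this approach for deterministic ergodic flows. They showed that the moments are time averages, and expanded them in the eigenvectors of a kernel matrix built from the Hellinger distance.

Their main convergence result \cite[Theorem~5]{DGS} concerns three limits. One lets the number $R$ of samples per window tend to infinity, then the number $N$ of windows, and then the number $M$ of eigenvectors. The original proof treats $R$ by perturbation theory for compact operators \cite{BO}. It treats $N$ by the consistency theory of graph Laplacians \cite{vLBB} and by approximation results for ergodic data \cite{DG1,DG2}.

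In this paper we prove convergence without these results. We use only the theorems of Birkhoff, Arzel\`a--Ascoli and Stone--Weierstrass, and the spectral theorem for compact self-adjoint operators.

\section{Contributions and outline of the paper}

Sections~\ref{sect:measures} and~\ref{sect:kernel} set up the notation. Theorem~\ref{thm:avg} is the time-averaging identity \cite[Theorems~1 and~2]{DGS}, which is a change of variables. Our subject is the convergence theorem, Theorem~\ref{thm:main} in Sect.~\ref{sect:approx}. The whole proof is in Sect.~\ref{sect:proofs}.

Taken word for word, \cite[Theorem~5]{DGS} is false, and our statement makes three points explicit.
\begin{enumerate}
\item The Hellinger distance must distinguish the measures under study, as \cite{DGS} presumes in treating it as a metric. We compute the limit whether or not it does.
\item If $M$ splits a repeated eigenvalue, the inner limits may not exist. We prove that they exist for all other $M$, and bound the error for every $M$.
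\item The limit in $M$ is a mean-square limit. This is the sense used in the original proof \cite[Sect.~6.4]{DGS}, although the statement there says ``almost everywhere''. Almost everywhere convergence holds along a subsequence.
\end{enumerate}
Section~\ref{sect:examples} shows by counterexamples that none of these qualifications can be dropped. It plays no part in the proof.

\section{Probability measures induced by the dynamics}\label{sect:measures}

Our hypothesis on the system is implied by Assumptions~1 and~3 of \cite{DGS}.

\begin{Assumption}\label{as:dyn}
$\Psi_t$ is a continuous flow on a compact metric space $X$. It preserves a Borel probability measure $\mu$, which is ergodic for $\Psi_{\delta t}$, where $\delta t>0$ is the sampling interval. The observation map $f:X\to Y$ is a continuous map into a metric space.
\end{Assumption}

Put $\Img=f(X)$. Let $\PP$ be the space of Borel probability measures on $\Img$ with the weak topology, which is compact and metrizable. Fix a window length $\Delta t>0$. For $x\in X$, let $p_x\in\PP$ be the push-forward of normalized Lebesgue measure on $[-\Delta t,0]$ under $t\mapsto f(\Psi_tx)$. Write $\Stat=p(X)$ and $\nu=p_*\mu$. Each $\gamma\in C(\Img;\real^m)$ defines a continuous function on $\PP$,
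\[ J(\gamma)(\pi)=\int_\Img\gamma\,d\pi . \]

\begin{theorem}\label{thm:avg}
For every $\gamma\in C(\Img;\real^m)$ and $x\in X$,
\[ J(\gamma)(p_x)=\frac1{\Delta t}\int_{-\Delta t}^0\gamma(f(\Psi_tx))\,dt . \]
In particular, if $Y=\real^d$, the $n$-th moment of $p_x$ is finite and equals the time average of the componentwise $n$-th power of $f$.
\end{theorem}

\section{Kernel integral operators on the space of measures}\label{sect:kernel}

Measures are compared after smoothing by a kernel $k$, relative to a reference measure $\alpha$ on $Y$.

\begin{Assumption}\label{as:ker}
$k:Y\times Y\to[0,\infty)$ is continuous, and $\int_Y\max_{y'\in\Img}k(y,y')\,d\alpha(y)<\infty$.
\end{Assumption}

The integrability is automatic for the finitely supported $\alpha$ of \cite[Sect.~5]{DGS}. It also holds for bounded $k$ with finite $\alpha$, and for a Gaussian with Lebesgue measure. For a bandwidth $\epsilon>0$, set
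\[ \Phi(\pi)=\Big(\int_\Img k(\cdot,y')\,d\pi(y')\Big)^{1/2}\in L^2(\alpha),\qquad
d_H(\pi,\pi')=\|\Phi(\pi)-\Phi(\pi')\|,\qquad k_H=e^{-d_H^2/\epsilon}. \]
Here $d_H$ is the Hellinger distance between the smoothed measures. By dominated convergence $\Phi$ is continuous. Thus $k_H$ is continuous and bounded away from zero on $\PP\times\PP$.

We apply the diffusion maps normalization to an arbitrary Borel probability measure $\beta$ on $\PP$:
\begin{equation}\label{eq:norm}
\begin{gathered}
q_\beta(\pi)=\int k_H(\pi,\pi')\,d\beta(\pi'),\qquad
v_\beta(\pi)=\int\frac{k_H(\pi,\pi')}{q_\beta(\pi)q_\beta(\pi')}\,d\beta(\pi'),\\
h_\beta(\pi,\pi')=\frac{k_H(\pi,\pi')}{q_\beta(\pi)q_\beta(\pi')\sqrt{v_\beta(\pi)v_\beta(\pi')}},\qquad
T_\beta g(\pi)=\int h_\beta(\pi,\pi')g(\pi')\,d\beta(\pi').
\end{gathered}
\end{equation}
The operator $T_\beta$ maps the real space $L^2(\beta)$ into $C(\PP)$. On $L^2(\beta)$ it is compact and self-adjoint, and Lemma~\ref{lem:null} will show that it is positive semidefinite. List its positive eigenvalues with multiplicity as $\sigma_1(\beta)\ge\sigma_2(\beta)\ge\cdots$, and continue the list with zeros if it is finite.

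A \emph{leading system} for $\beta$ is a list $\psi_1,\dots,\psi_M\in C(\PP)$ of the following kind. The $\psi_l$ with $\sigma_l(\beta)>0$ are orthonormal in $L^2(\beta)$ and satisfy $T_\beta\psi_l=\sigma_l(\beta)\psi_l$ on all of $\PP$. The others are zero. The corresponding truncation of a function $F$ is
\[ S_M^\beta F=\sum_{l=1}^M\ip{F}{\psi_l}_\beta\,\psi_l . \]
We call $M$ a \emph{gap index} of $\beta$ if $\sigma_M(\beta)>\sigma_{M+1}(\beta)$. In that case $S_M^\beta$ does not depend on the choice of leading system.

\section{Numerical approximations}\label{sect:approx}

Let $x_i=\Psi_{i\delta t}x_0$. The discretized windows and the sampling measures are
\[ \hat p_x=\frac1R\sum_{r=0}^{R-1}\delta_{f(\Psi_{-r\Delta t/R}\,x)},\qquad
\nu_{N,R}=\frac1N\sum_{i=0}^{N-1}\delta_{\hat p_{x_i}},\qquad
\nu_N=\frac1N\sum_{i=0}^{N-1}\delta_{p_{x_i}} . \]
As in the original proof, the $x_i$ stay fixed when $R$ varies.

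Write $h$ and $v$ for the functions in \eqref{eq:norm} with $\beta=\nu_{N,R}$. The algorithm of \cite{DGS} computes the leading eigenpairs $(\sigma_l,\bm\psi_l)$ of the matrix $\big(h(\hat p_{x_i},\hat p_{x_j})/N\big)_{i,j}$, normalized by $\frac1N\sum_i\bm\psi_{l,i}^2=1$. Eigenvectors with $\sigma_l>0$ are extended to $\PP$ by the Nystr\"om formula,\footnote{The formula printed in \cite[Sect.~5.2]{DGS} has the factor $(1-\sigma_l)^{-1/2}$, which is infinite for $l=1$, and applies the symmetric kernel to $\phi_l$. We use the standard formula, which has the interpolation property asserted there.} and any others are omitted:
\[ \psi_l=\frac1{\sigma_lN}\sum_{i=0}^{N-1}h(\cdot,\hat p_{x_i})\,\bm\psi_{l,i},\qquad \phi_l=v^{-1/2}\psi_l . \]
The reconstruction of $F=J(\gamma)$ is
\[ F_{M,N,R}=\sum_{l=1}^M c_l\,v^{1/2}\phi_l,\qquad
c_l=\frac1{NR}\sum_{i=0}^{N-1}\sum_{r=0}^{R-1}(v^{1/2}\phi_l)(\hat p_{x_i})\,\gamma\big(f(\Psi_{-r\Delta t/R}\,x_i)\big). \]
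The matrix represents $T_{\nu_{N,R}}$, and the average of $\gamma$ over $r$ is exactly $F(\hat p_{x_i})$. Therefore
\begin{equation}\label{eq:key}
F_{M,N,R}=S_M^{\nu_{N,R}}F .
\end{equation}
The space $\PP$, the kernel $k_H$ and the function $F$ are fixed. Only the measure depends on $N$ and $R$.

Below, $M$ ranges over the indices with $\sigma_M(\nu)>0$. If there are finitely many, $M\to\infty$ means that $M$ is the last one.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:dyn} and~\ref{as:ker}, the following holds for $\mu$-a.e.\ $x_0$, every $\gamma\in C(\Img;\real^m)$ and every choice of eigenvectors. Let $F=J(\gamma)$, and let $F^*=\mathbb E_\nu[F\mid\Phi]$ be its orthogonal projection in $L^2(\nu)$ onto the functions of $\Phi$.
\begin{enumerate}
\item[(a)] $\displaystyle\lim_{M\to\infty}\ \limsup_{N,R\to\infty}\|F_{M,N,R}-F^*\|_{L^2(\nu)}=0$.
\item[(b)] If $M$ is a gap index of $\nu$, then both $\lim_{N,R\to\infty}F_{M,N,R}$ and $\lim_{N\to\infty}\lim_{R\to\infty}F_{M,N,R}$ exist uniformly on $\PP$ and equal $S_M^\nu F$.
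\item[(c)] If $d_H$ is a metric on $\Stat$, then $F^*=F$. Hence, with $M$ running through the gap indices,
\begin{equation}\label{eq:main}
J(\gamma)(p_x)=\lim_{M\to\infty}\lim_{N\to\infty}\lim_{R\to\infty}F_{M,N,R}(p_x)
\end{equation}
in $L^2(\mu)$, and for $\mu$-a.e.\ $x$ along a subsequence of these $M$.
\end{enumerate}
\end{theorem}

\paragraph{Remark} By (a) and (b), formula \eqref{eq:main} holds in $L^2(\mu)$ if and only if $F=F^*$. So the theorem covers every case in which that identity is true. The hypothesis of (c) holds for any $f$ when $k$ is a Gaussian on $\real^d$ and $\alpha$ has full support, because convolution with a Gaussian is injective.

\paragraph{Comparison with previous works} The usual route to spectral convergence is to prove that operators converge in a suitable sense and then to invoke perturbation theory. Von Luxburg, Belkin and Bousquet \cite{vLBB} use Arzel\`a--Ascoli to verify collectively compact convergence. Dias \cite{Dias} recently carried this approach, through Riesz projections, to discontinuous kernels. Rosasco, Belkin and De Vito \cite{RBD} obtain norm convergence on an auxiliary reproducing kernel Hilbert space. These methods also give rates for independent samples, which ours does not.

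We instead take limits of the eigenfunctions themselves. This is a classical method for symmetric integral equations \cite[Chap.~III]{CH}. Related arguments appear in \cite{GTS}, for shrinking bandwidths, and in \cite{Kassab}, where uniform limits of eigenfunctions are identified for varying measures. Lemma~\ref{lem:null} is essentially the universality argument of Christmann and Steinwart \cite{CS}. Alexander and Giannakis \cite{AG} showed that truncated Nystr\"om expansions from ergodic data converge to a conditional expectation, in the setting of kernel analog forecasting. The simplification here comes from \eqref{eq:key}, which lets one elementary lemma handle both discretizations.

\section{Proofs of theorems}\label{sect:proofs}

\subsection{Proof of Theorem~\ref{thm:avg}}

For an indicator function $\gamma$, the identity is the definition of $p_x$. It extends to bounded Borel functions by linearity and uniform approximation. Powers of the coordinates are bounded on the compact set $\Img$. \qed

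\subsection{Proof of Theorem~\ref{thm:main}}

We show that the measures converge, find the null space of $T_\beta$, and pass to the limit in leading systems.

\begin{lemma}\label{lem:weak}
For $\mu$-a.e.\ $x_0$, we have the weak limits $\nu_{N,R}\to\nu_N$ as $R\to\infty$, $\nu_N\to\nu$ as $N\to\infty$, and $\nu_{N,R}\to\nu$ as $N,R\to\infty$.
\end{lemma}

\paragraph{Proof} For $\gamma\in C(\Img)$, the function $\gamma(f(\Psi_tx))$ is uniformly continuous on $[-\Delta t,0]\times X$. So $\int\gamma\,dp_x$ is continuous in $x$, and its Riemann sums $\int\gamma\,d\hat p_x$ converge to it uniformly. Countably many such integrals metrize $\PP$, so $p$ is continuous and $\hat p\to p$ uniformly. For $g\in C(\PP)$ it follows that
\[ \sup_N\Big|\int g\,d\nu_{N,R}-\int g\,d\nu_N\Big|\le\sup_x|g(\hat p_x)-g(p_x)|\longrightarrow0\qquad(R\to\infty). \]
Birkhoff's theorem, applied to $g\circ p$ for $g$ in a countable dense subset of $C(\PP)$, gives $\nu_N\to\nu$ for a.e.\ $x_0$. The joint limit follows from these two facts. \qed

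\begin{lemma}\label{lem:null}
$T_\beta$ is positive semidefinite, and $(\ker T_\beta)^\perp$ consists of the functions of $\Phi$ in $L^2(\beta)$.
\end{lemma}

\paragraph{Proof} Expanding $d_H^2$ gives $h_\beta(\pi,\pi')=a(\pi)a(\pi')\,e^{2\ip{\Phi(\pi)}{\Phi(\pi')}/\epsilon}$, where $a$ is a positive continuous function of $\Phi$. Let $z_1,z_2,\dots$ be the coordinates of $\Phi$ in an orthonormal basis of the closed span of the compact set $\Phi(\PP)$. The exponential series gives
\[ \ip{g}{T_\beta g}_\beta=\sum_{n\ge0}\frac{(2/\epsilon)^n}{n!}\sum_{i_1,\dots,i_n}\Big(\int g\,a\,z_{i_1}\cdots z_{i_n}\,d\beta\Big)^2 . \]
Sums and integrals may be exchanged because $\sum_i|z_i(\pi)z_i(\pi')|\le\max\|\Phi\|^2$. Thus $T_\beta\ge0$, and $T_\beta g=0$ exactly when $g$ is orthogonal to all the functions $a\,z_{i_1}\cdots z_{i_n}$. By Stone--Weierstrass on $\Phi(\PP)$, their span is uniformly dense in the continuous functions of $\Phi$. It is therefore $L^2$-dense in the square-integrable functions of $\Phi$. \qed

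\begin{lemma}\label{lem:compact}
Let $\beta_j\to\beta$ weakly. Then $\sigma_l(\beta_j)\to\sigma_l(\beta)$ for every $l$. If $\sigma_M(\beta)>0$, then any leading systems $(\psi_{j,l})_{l\le M}$ for the $\beta_j$ converge uniformly, along a subsequence, to a leading system for $\beta$.
\end{lemma}

\paragraph{Proof} If $u_j\to u$ in $C(\PP\times\PP)$, then
\begin{equation}\label{eq:unif}
\int u_j(\cdot,\pi')\,d\beta_j(\pi')\longrightarrow\int u(\cdot,\pi')\,d\beta(\pi')\quad\text{uniformly},
\end{equation}
since these functions are equicontinuous and converge pointwise. Applying this to $q$ and then to $v$ in \eqref{eq:norm} shows that $h_{\beta_j}\to h_\beta$ uniformly.

Fix any $M$ and write $\sigma_{j,l}=\sigma_l(\beta_j)$. The kernels $h_{\beta_j}$ are uniformly bounded and equicontinuous. Hence so are the functions $\sigma_{j,l}\psi_{j,l}=T_{\beta_j}\psi_{j,l}$, because $\int|\psi_{j,l}|\,d\beta_j\le1$. By Arzel\`a--Ascoli, pass to a subsequence along which, for each $l\le M$, these functions converge uniformly and the bounded numbers $\sigma_{j,l}$ converge to some $s_l$. Let $s_1\ge\dots\ge s_L$ be the positive limits. For $l\le L$ the $\psi_{j,l}$ have uniform limits $\psi_l$. By \eqref{eq:unif}, these are orthonormal in $L^2(\beta)$ and satisfy $T_\beta\psi_l=s_l\psi_l$.

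It remains to check that no eigenvalue has been skipped. For $g\in C(\PP)$, expansion in the eigenfunctions of $T_{\beta_j}$ gives
\[ \ip{g}{T_{\beta_j}g}_{\beta_j}\le\sigma_{j,M}\|g\|_{\beta_j}^2+\sum_{l\le M}(\sigma_{j,l}-\sigma_{j,M})\ip{g}{\psi_{j,l}}_{\beta_j}^2 . \]
The terms with $l>L$ tend to zero, so in the limit
\[ \ip{g}{T_\beta g}_\beta\le s_M\|g\|_\beta^2+\sum_{l\le L}(s_l-s_M)\ip{g}{\psi_l}_\beta^2 . \]
By density this holds for all $g\in L^2(\beta)$. Thus $0\le T_\beta\le s_M$ on the orthogonal complement of $\psi_1,\dots,\psi_L$, and so $s_l=\sigma_l(\beta)$ for all $l\le M$. In particular $L=M$ if $\sigma_M(\beta)>0$. The argument applies to every subsequence, so the eigenvalues converge along the full sequence. \qed

\paragraph{Proof of the theorem} Take $x_0$ as in Lemma~\ref{lem:weak}. Working componentwise, assume $m=1$. Fix $M$. By \eqref{eq:key} and Lemmas~\ref{lem:weak} and~\ref{lem:compact}, every sequence with $N,R\to\infty$ has a subsequence along which
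\begin{equation}\label{eq:sub}
F_{M,N,R}\longrightarrow\sum_{l\le M}\ip{F}{\psi_l}_\nu\,\psi_l\quad\text{uniformly},
\end{equation}
for some leading system $(\psi_l)$ for $\nu$.

Let $\Pi_\sigma$ be the orthogonal projection onto the $\sigma$-eigenspace of $T_\nu$. Lemma~\ref{lem:null} gives $F^*=\sum_{\sigma>0}\Pi_\sigma F$. Every leading system contains a basis of each eigenspace with $\sigma>\sigma_{M+1}(\nu)$. Hence
\[ \limsup_{N,R\to\infty}\|F_{M,N,R}-F^*\|_\nu^2\le\sum_{0<\sigma\le\sigma_{M+1}(\nu)}\|\Pi_\sigma F\|_\nu^2 . \]
The right side is the tail of a convergent series, which proves (a).

If $M$ is a gap index of $\nu$, the limit in \eqref{eq:sub} is the same for all subsequences, so the joint limit exists. By Lemma~\ref{lem:compact}, $M$ is also a gap index of $\nu_N$ for large $N$. The same reasoning then gives $\lim_RF_{M,N,R}=S_M^{\nu_N}F$ for those $N$, and $\lim_NS_M^{\nu_N}F=S_M^\nu F$. This proves (b).

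If $d_H$ is a metric on the compact set $\Stat$, then $\Phi|_\Stat$ is a homeomorphism onto its image. So $F|_\Stat$ is a function of $\Phi$, and $F^*=F$. Now (a) and (b) give \eqref{eq:main} in $L^2(\mu)$, and an $L^2$-convergent sequence has a subsequence that converges almost everywhere. \qed

\section{Examples}\label{sect:examples}

The three examples correspond to the three points of Sect.~2. In each, $\Delta t=\delta t=1$ and $\mu$ is normalized Lebesgue measure.

\subsection{Rotation of the circle with one evaluation point}

Let $X=\real/2\pi\Z$, $\Psi_tx=x+t$ and $f(x)=(\cos x,\sin x)$. Take a Gaussian $k$ on $\real^2$, $\alpha=\delta_{(1,0)}$ and $\gamma(y)=y_2$. Then $\Phi(p_x)$ is an even function of $x-\frac12$, whereas $F(p_x)=2\sin(\frac12)\sin(x-\frac12)$ is odd. So the reconstruction converges to $F^*=0$, and not to $F$.

\subsection{Rotation of the circle with a repeated eigenvalue}

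Keep the same system and take $\alpha=f_*\mu$. Now $d_H$ is a metric on $\Stat\cong X$, and $T_\nu$ is convolution with a positive, even, nonconstant function. Thus $\sigma_1>\sigma_2=\sigma_3>0$, and the first eigenfunction is constant. Since $k_H(\hat p_{x_i},\hat p_{x_j})$ depends only on $|i-j|$, we may choose each eigenvector even or odd under $i\mapsto N-1-i$. This reversal is reflection about $x_0+(N-1)/2$, and these centers are dense in $X$.

Suppose that $\lim_N\lim_RF_{2,N,R}$ existed for every $\gamma$. Given $c\in X$, apply Lemma~\ref{lem:compact} first in $R$, and then along values of $N$ whose centers tend to $c$. The limit must be $\ip F1_\nu+\ip F{\psi^c}_\nu\psi^c$, where $\psi^c$ is continuous, has mean zero and norm one, and is even or odd about $c$. The functions $J(\gamma)\circ p$ include all trigonometric polynomials, so $\psi^c$ is independent of $c$ up to sign. Then $|\psi^c|$ is symmetric about every point, and hence constant. This is impossible for a nonzero continuous real function of mean zero.

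\subsection{Linear flow on the 2-torus with pointwise divergence}

We construct a system with $d_H$ a metric for which $S_M^\nu F$ diverges along the gap indices on a set of measure at least $1/3$. By Theorem~\ref{thm:main}(b), the triple limit in \eqref{eq:main} then fails to exist pointwise on that set.

We use the following theorem of Taikov \cite{Taikov}; see also the earlier work of Olevskii \cite{Olevskii}. \emph{There is a continuous $2\pi$-periodic function whose Fourier series has a rearrangement with partial sums unbounded at almost every point.} The plan is to choose $k$ so that the eigenvalues impose such an order.

The even or the odd part of this function has unbounded rearranged sums on a set of measure at least $1/2$. Remove its constant term, scale it, and take Fej\'er means of high order. For each $j$ this gives a real trigonometric polynomial $P_j$ with frequencies $\pm1,\dots,\pm L_j$ and $\|P_j\|_\infty\le2^{-j}$. It also gives an ordering of $1,\dots,L_j$ in which the largest absolute partial sum of $P_j$ exceeds $1$ on a set of measure at least $1/3$.

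\paragraph{The observable} Let $X=Y=(\real/2\pi\Z)^2$, $f=\mathrm{id}$, $\alpha=\mu$, $\epsilon=2$, and $\Psi_tx=x+t\omega$ with $\omega=(1,\sqrt2)$. Time averaging multiplies $e^{in\cdot x}$ by
\[ \chi(n)=\int_{-1}^0e^{it\,n\cdot\omega}\,dt\ne0, \]
and $\chi(n)\to1$ as $n\cdot\omega\to0$. We choose $n_j\in\Z^2$ successively, with $n_j\cdot\omega$ small and $|n_j|$ large. Let $\gamma_j$ be the trigonometric polynomial whose time average is $P_j(n_j\cdot x)$. Take $n_j\cdot\omega$ so small that $\|\gamma_j\|_\infty\le2^{1-j}$ and $|\chi(\ell n_j)|\ge\frac12$ for $1\le\ell\le L_j$. Then $\gamma=\sum_j\gamma_j$ is continuous, and $F(p_x)=\sum_jP_j(n_j\cdot x)$. List the frequencies $\ell n_j$, $1\le\ell\le L_j$, as $b_1,b_2,\dots$, block after block, using the ordering above within block $j$.

\paragraph{The kernel} Fix $s\ge4$. If $b$ is the $i$-th frequency of block $j$, put $\tau(\pm b)=(5L_j^s)^i$. If $|n_j|$ grows fast enough, then the $\pm b_i$ are distinct, and:
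\begin{itemize}
\item $\tau(b)\le|b-b'|$ for any two distinct points $b,b'$ among them;
\item $(1+|b_i|)^{-s}/\tau(b_i)$ decreases by a factor of at least $5$ at each step.
\end{itemize}
Within a block the second property follows from the definition of $\tau$. Between blocks it is a lower bound on $|n_j|$. Define
\[ W(n)=\max\Big\{1,\ \sup_{b=\pm b_i}\frac{\tau(b)}{1+|n-b|}\Big\},\qquad w(n)=\frac{(1+|n|)^{-s}}{W(n)} . \]
Then $W(b_i)=\tau(b_i)$, so $w(b_{i+1})\le w(b_i)/5$. Also $W(n+n')\le(1+|n'|)W(n)$, so $W$ is finite, and
\[ w(n)w(n')\le2^s(1+|n'|)^{1-s}\,w(n+n')\qquad\text{for }|n'|\le|n| . \]
Summing gives $w*w\le Cw$, and hence $w^2*w^2\le C^2w^2$. For small $\eta>0$, let
\[ k(y,y')=1+\eta\sum_{n\in\Z^2}w(n)e^{in\cdot(y-y')} . \]
This kernel is positive and strictly positive definite, and it is $C^r$ for $r<s-2$.

\paragraph{The eigenvalues} We have $\Phi(p_x)=\sqrt\rho\,(\cdot-x)$, where $\rho(y)=1+\eta\sum_nw(n)\overline{\chi(n)}e^{in\cdot y}$. No Fourier coefficient of $\rho$ vanishes, so $d_H$ is a metric on $\Stat\cong X$. By the binomial series and $w*w\le Cw$, the Fourier coefficients of $\sqrt\rho$ are
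\[ a_n=\tfrac12\eta\,w(n)\big(\overline{\chi(n)}+O(\eta)\big),\qquad\text{uniformly in }n\ne0 . \]
By Parseval's identity, $k_H(p_x,p_{x'})$ is a constant multiple of $\exp\sum_{n\ne0}|a_n|^2e^{in\cdot(x-x')}$. So $q_\nu$ and $v_\nu$ are constant on $\Stat$, and $T_\nu$ is a convolution. By the exponential series and $w^2*w^2\le C^2w^2$, its eigenvalue at the frequencies $\pm n\ne0$ is a fixed positive multiple of
\[ w(n)^2\big(|\chi(n)|^2+O(\eta)\big). \]
For small $\eta$ the bracket lies in $[\frac18,2]$ at every $b_i$. The eigenvalues therefore decrease strictly along $b_1,b_2,\dots$.

It follows that the part of the Fourier series of $F\circ p$ with frequencies $\pm b_1,\dots,\pm b_i$ is the truncation at a gap index. For each $j$, these truncations vary by more than $1$ across block $j$, on a set of measure at least $1/3$. The points lying in infinitely many of these sets form a set of measure at least $1/3$, and there the truncations diverge.

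\section{Conclusion}

The reconstruction of \cite{DGS} depends on the data only through a measure on the compact space $\PP$, and leading eigenfunctions pass to weak limits of that measure. This gives mean-square convergence, with $N$ and $R$ growing independently. Almost everywhere convergence along all gap indices fails in the generality of \cite[Theorem~5]{DGS}. Our counterexample uses a specially built smoothing kernel, and we do not decide the pointwise question for Gaussian smoothing on $\real^d$.

\end{document}
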